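# Substitutable Actions Beyond LQG: A Central Limit Theorem for Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite-horizon decentralized control with substitutable actions when the plant is nonlinear, the cost is not quadratic and the noise is not Gaussian. The plant has continuous transition densities, and the cost is continuous and penalizes large inputs. Sensors are conditionally independent, and each controller shares data with a bounded number of others. For bounded costs, we show that a team of individually weak sensors has nearly the same optimal cost as one *linear* controller with an explicit *Gaussian* observation. The approximation is uniform in the size of the team and yields near-optimal decentralized strategies. For sensors $Y^j_t=H^jX_t+\omega^j_t$ with standard Gaussian noise, we also allow unbounded costs under polynomial growth conditions. Polynomial strategies of degree $d$ are then asymptotically optimal for all such plants and costs if and only if $\sum_j\|H^j\|^{2d+2}\to0$. With $n$ identical sensors of signal-to-noise ratio $n^{-a}$, where $1/(d+1)<a<1/d$, the optimal cost converges to that of the best noiseless polynomial feedback of degree $d$.

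## I. Introduction

Optimal decentralized strategies are known for few problems. Linear strategies can be suboptimal even in the linear quadratic Gaussian (LQG) model [3]. The standard positive results restrict the information structure through partial nestedness [4] or quadratic invariance [5]. Asghari and Nayyar [1], [2] found a positive result of a different kind. If every controller can reproduce the effect of all the others, an LQG team attains the centralized optimum without communication. Their proof splits the optimal centralized law, which is linear, into one term for each sensor.

Substitutability makes sense for any plant and cost, but outside the LQG model there is usually no optimal linear law to split. For general systems, [2, Lemma 1] shows that a controller is redundant when its substitute knows everything it knows. This leaves open what substitutability achieves when the controllers know different things.

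We answer this question for finite-horizon problems with dispersed information: no single sensor is informative, sharing is bounded, and the sensors together may be arbitrarily informative. Under regularity conditions on the plant and cost (Assumption 2), we prove three results.

1. For bounded costs, the team problem is approximately equivalent to the design of one linear controller with a Gaussian observation. Each controller can act linearly on its local likelihood ratios (Theorem 1).
2. For linear Gaussian sensors, there is a necessary and sufficient condition for linear strategies, or polynomial strategies of any given degree, to be asymptotically optimal for every plant and cost (Theorem 2).
3. For identical linear Gaussian sensors, the limiting optimal cost is a staircase function of sensor quality. Each step adds one degree to the feedback laws that the team can implement (Theorem 3).

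All comparisons are against arbitrary measurable strategies, including those that signal through the plant. We assume neither convexity nor nestedness.

Among related results, Lu and Li [6] characterize linear optimality in Witsenhausen's problem. Kulkarni [7] uses a central limit theorem to show that linear strategies are nearly optimal in most static quadratic teams with high-dimensional log-concave noise. Mean-field team theory establishes the asymptotic optimality of symmetric strategies [8]. The closest model is that of Bayraktar and Kara [9], whose agents observe a common hidden state through identical channels and act through the empirical distribution of their actions. Their limit is a deterministic measure-valued control problem. Here the channels may differ and weaken as the team grows, while the actions can compensate in amplitude. Fluctuations then survive and restrict the feedback laws available. Connections with statistics are discussed in Section II-F.

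### A. Notation

We write $x_{1:t}$ for $(x_1,\dots,x_t)$ and $x$ for $x_{1:T}$, and similarly for other sequences. The Euclidean norm is $|\cdot|$, the operator norm of a matrix is $\|\cdot\|$, and the $L^p$ norm is $\|\cdot\|_p$. We set $a\wedge b=\min(a,b)$, $\mathbf i=\sqrt{-1}$ and $\langle K,f\rangle=\int K(x)f(x)\,dx$. Linear strategies may include a constant term, and "degree $d$" means degree at most $d$. Optimal costs are infima.

## II. Substitutability with Dispersed Information

### A. System Model and Information Structure

There are $n$ controllers, $n$ sensors and a horizon $T$.

*1) Plant and cost.* Controller $i$ chooses a vector $U^i_t$. The actions matter only through the total input
$$U_t=\sum_{i=1}^nB^iU^i_t\in\mathbb R^m .$$
Given the past, the state $X_t\in\mathbb R^{d_x}$ has density $p_t(x_t\mid x_{1:t-1},u_{1:t-1})$. Let $p(x\Vert u)$ be the product of these densities. The cost is $c(X,U)\ge0$, and $\bar c=\sup c\le\infty$.

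*2) Sensors.* Given the past and $X_t=\xi$, the observations $Y^1_t,\dots,Y^n_t$ are independent. The observation $Y^j_t$ has a jointly measurable density $\ell^j(\cdot\mid\xi)$ with respect to a reference probability $\nu^j$. A pair $\alpha=(j,s)$ is called a *sample*, and $Y_\alpha=Y^j_s$.

*3) Information.* The action $U^i_t$ is a measurable function of the observations in a set of samples $\mathcal I^i_t$, where $\mathcal I^i_0=\varnothing$ and
$$\mathcal I^i_{t-1}\cup\{(i,t)\}\subseteq\mathcal I^i_t\subseteq\{1,\dots,n\}\times\{1,\dots,t\}.$$
A controller's own past actions are functions of this information.

**Definition 1.** A team has *overlap $D$* if every $\mathcal I^i_T$ has at most $D$ elements and every sample belongs to at most $D$ of these sets.

The information structure without sharing in [1, Section III] has overlap $T$. If measurements travel one hop per step over a graph of bounded degree, the overlap is bounded independently of $n$.

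**Problem 1.** Minimize $\mathbb E[c(X,U)]$ over all strategies. Denote the optimal cost by $J^*$.

### B. Substitutability and Regularity Assumptions

**Assumption 1.** Every $B^i$ has rank $m$. We let $\Lambda^i$ be a right inverse of $B^i$.

This is the substitutability assumption of [1, Section III], written in coordinates for the space of effects of the actions. It is in force throughout.

**Assumption 2.**

(a) The functions $p_t$ and $c$ are jointly continuous.

(b) For every $t$ and $\rho$, $c(x,u)\to\bar c$ as $|u_t|\to\infty$, uniformly over all $(x,u)$ with $|x_{1:t}|+|u_{1:t-1}|\le\rho$.

(c) If $\bar c=\infty$, then $c$ has polynomial growth. In this case, each moment $\int|x_t|^qp_t\,dx_t$ is also bounded by a polynomial in $|x_{1:t-1}|+|u_{1:t-1}|$.

For example, let $X_{t+1}=f(X_t,U_t)+W_t$, where $f$ is continuous with polynomial growth. Let $X_1$ and the $W_t$ be independent, with continuous densities and all moments finite. Then Assumption 2 holds for $c=c_0(x,u)+|u|^2$, where $c_0\ge0$ is any continuous function of polynomial growth. It also holds for the bounded costs $c\wedge a$ and $1-e^{-c}$.

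We use two product laws for the observations. Under $\mathbb P_\nu$, $Y^j_s$ has law $\nu^j$. Under $\mathbb P_x$, for a fixed trajectory $x$, it has density $\ell^j(\cdot\mid x_s)$. The strength of the individual sensors is measured by
$$\tau_R^2=\sup_{|\xi|\le R}\ \mathbb E_\nu\Big[\max_j|\ell^j(Y^j_1\mid\xi)-1|^2\Big],\tag{1}$$
which we assume finite for every $R$. A small $\tau_R$ means that even the best-informed sensor has little evidence. It places no bound on the total information.

### C. A Centralized Problem

Let $\mathcal G$ be the family of nonempty sets of samples that are contained in some $\mathcal I^i_T$. For $A\in\mathcal G$, let $t(A)$ be the first time at which some controller knows all of $A$, and choose one such controller $i(A)$. Define the random functions
$$S_{(j,s)}(x)=\ell^j(Y^j_s\mid x_s)-1,\qquad S_A(x)=\prod_{\alpha\in A}S_\alpha(x),$$
$$S^i_t=\sum_{A:\ t(A)=t,\ i(A)=i}S_A,\qquad\Phi_t=\sum_iS^i_t,\qquad\Phi=\sum_t\Phi_t .$$
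Controller $i$ knows $S^i_t$ at time $t$. Without sharing, $S^i_t=L^i_t-L^i_{t-1}$, where the local likelihood ratio obeys $L^i_0=1$ and $L^i_t=L^i_{t-1}\ell^i(Y^i_t\mid x_t)$.

Under $\mathbb P_\nu$, $S_A(x)$ is orthogonal to every square-integrable function that omits a sample of $A$. In particular, $S_A(x)$ and $S_{A'}(x')$ are orthogonal when $A\ne A'$. Let $V=\sum_{A\in\mathcal G}v_A(Y_A)$ have square-integrable terms. Expanding $d\mathbb P_x/d\mathbb P_\nu=\prod_\alpha(1+S_\alpha(x))$ gives
$$f_V(x):=\mathbb E_xV-\mathbb E_\nu V=\mathbb E_\nu[V\Phi(x)].\tag{2}$$

The sensors and the information structure enter the centralized problem only through the kernels
$$\kappa_t(x,x')=\mathbb E_\nu[\Phi_t(x)\Phi_t(x')]=\sum_{A:\ t(A)=t}\ \prod_{\alpha\in A}\mathbb E_\nu[S_\alpha(x)S_\alpha(x')].\tag{3}$$
The kernel $\kappa_t$ depends only on $x_{1:t}$ and $x'_{1:t}$.

A *design* $(\bar u,K)$ consists of offsets $\bar u_t\in\mathbb R^m$ and compactly supported gains $K_{ts}\in L^2(\mathbb R^{Td_x};\mathbb R^m)$, with $K_{ts}=0$ for $s>t$.

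**Problem 2.** A single controller operates the same plant with the same cost. At time $t$ it observes the function
$$Z_t(\cdot)=\kappa_t(\cdot,X)+G_t(\cdot),$$
where the $G_t$ are centered Gaussian noises with covariances $\kappa_t$, independent of each other and of the plant noise. Minimize the expected cost over the linear laws
$$U_t=\bar u_t+\sum_{s\le t}\langle K_{ts},Z_s\rangle .\tag{4}$$
Denote the optimal cost by $J^G$.

Write $K\Phi$ for the vector with blocks $\sum_s\langle K_{ts},\Phi_s\rangle$. Then (4) has the finite-dimensional form
$$U=\bar u+f_{K\Phi}(X)+G,\qquad G\sim\mathcal N\big(0,\operatorname{Cov}_\nu(K\Phi)\big).\tag{5}$$
By substitutability, a design also defines a strategy for Problem 1:
$$U^i_t=\Lambda^i\Big(\frac{\bar u_t}{n}+\sum_{s\le t}\langle K_{ts},S^i_s\rangle\Big).\tag{6}$$
Its total input is $\bar u+K\Phi$.

### D. Main Results

Call a design *$(R,M)$-bounded* if its gains vanish outside $\mathbb B=\{|x|\le R\}$ and
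$$\sum_{t,s}\|K_{ts}\|_2^2\le M,\qquad\mathbb E_\nu|K\Phi|^2\le M.$$

**Theorem 1.** *Fix a plant and a bounded cost satisfying Assumption 2, an integer $D$, and $\delta>0$. There exist $R,M,\tau_0>0$ such that the following hold for every team, of any size, with overlap $D$ and $\tau_R\le\tau_0$.*

1. *$|J^*-J^G|\le\delta$.*
2. *Some $(R,M)$-bounded design has cost at most $J^G+\delta$ in Problem 2.*
3. *For every $(R,M)$-bounded design, the costs of (4) and (6) differ by at most $\delta$.*

*In particular, the strategy (6) obtained from part 2 is within $3\delta$ of optimal in Problem 1.*

The centralized problem is especially simple when a fixed amount of Fisher information is divided among many sensors.

**Corollary 1.** *Let the plant and a bounded cost satisfy Assumption 2. Consider teams of size $n\to\infty$ and fixed overlap, with a common reference law and $\ell^j(\cdot\mid\xi)=\ell(\cdot\mid\xi/\sqrt n)$. Suppose that, in $L^2$ of the reference law,*
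$$\ell(\cdot\mid\vartheta)=1+\vartheta^\top\psi+o(|\vartheta|),\qquad\mathcal F=\mathbb E_\nu[\psi\psi^\top]\succ0 .$$
*Then $J^*_n$ converges to the optimal cost $J^{\rm lin}$ over linear laws for one controller that observes $X_t+\omega_t$, where the $\omega_t$ are independent $\mathcal N(0,\mathcal F^{-1})$ noises.*

This includes additive logistic or Laplace noise, and sensors that report only the signs of Gaussian measurements.

### E. Proof of Theorem 1

We first remove the feedback loop. We then show that the total input of any useful strategy consists, approximately, of a linear Gaussian part and a part that is independent of the state.

For any strategy, let $U^x$ be the input produced when the state trajectory is held at $x$. In Problem 1 this is $U$ under $\mathbb P_x$. For a causal rule $U=g(X,\omega)$ with exogenous noise $\omega$, such as (5), it is $g(x,\omega)$.

**Lemma 1.** *Let Assumption 2 hold with $\bar c<\infty$, and let $\delta>0$. There exist $R$ and a smooth $F\ge0$, supported in $\{|x|\le R,|u|\le R\}$, such that every strategy of either kind satisfies*
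$$\big|\mathbb E[c(X,U)]-\bar c+\mathcal V\big|\le\delta,\qquad\text{where }\ \mathcal V=\int\mathbb E[F(x,U^x)]\,dx.$$
*Both $R$ and $F$ depend only on the plant, the cost and $\delta$.*

*Proof.* Let $r=\bar c-c$ and $\delta'>0$. We choose balls for $X_1,U_1,X_2,\dots,U_T$ in this order. By Scheffé's lemma, $p_t$ is a continuous map from the past into $L^1$. It therefore gives a tight family over any compact set of pasts. Choose the ball for $X_t$ to have conditional probability at least $1-\delta'$ whenever the earlier variables lie in their balls. By Assumption 2(b), choose the ball for $U_t$ so that $r\le\delta'$ whenever $U_t$ is the first variable outside its ball.

Let $\chi$ be continuous, compactly supported and $[0,1]$-valued, with $\chi=1$ on the product of these balls. Every strategy satisfies $\mathbb E[(1-\chi)r]\le(T\bar c+1)\delta'$, which is at most $\delta/2$ for small $\delta'$.

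Multiplying the conditional laws in time order shows that $(X,U)$ has joint law $p(x\Vert u)\,\mathbb P(U^x\in du)\,dx$. Thus $\mathbb E[\chi r]=\int\mathbb E[F_0(x,U^x)]dx$, where $F_0=\chi rp$ is continuous and compactly supported. Take $F$ to be a sufficiently close mollification of $F_0$. ∎

We call $\mathcal V$ the *open-loop value*. Fix $\delta$, $R$ and $F$. Constants $C$ depend only on $T,d_x,m,D,R,F$. Constants $C'$ may also depend on $M$ and on the number $\Gamma$ below. Let $\tau\in(0,1/4]$ be an upper bound on $\tau_R$.

**Definition 2.** A random vector $W\in\mathbb R^{Tm}$ is *$\Gamma$-regular* if $W=\sum_{A\in\mathcal G}(v_A+r_A)$, where $v_A$ and $r_A$ are functions of $Y_A$ whose blocks at times $t<t(A)$ vanish, and
$$\sum_A\big(\mathbb E_\nu|v_A|^2+\mathbb P_\nu(r_A\ne0)\big)\le\Gamma.$$
Its *regular part* is $V=\sum_Av_A$.

For example, $K\Phi$ is the sum of the orthogonal terms $z_A=\langle K_{\cdot\,t(A)},S_A\rangle$, where $K_{\cdot s}$ stacks $K_{1s},\dots,K_{Ts}$. It is therefore regular with $r_A=0$ and $\Gamma=\mathbb E_\nu|K\Phi|^2$.

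An arbitrary strategy need not have any moments, and its individual actions may be large and cancel one another. The next lemma handles both possibilities.

**Lemma 2.** *There is a $\Gamma$, depending only on $\delta$ and the quantities that determine $C$, such that every strategy in Problem 1 with $\mathcal V>\delta$ has $U=u^0+W$, with $u^0$ constant and $W$ $\Gamma$-regular.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $V$ be the regular part of a $\Gamma$-regular vector, and let $0<\gamma\le1$. There is an $(R,C\Gamma/\gamma^2)$-bounded gain $K$ such that $\hat V=K\Phi$ satisfies*
$$\mathbb E_\nu[\hat V(V-\hat V)^\top]=0\tag{7}$$
*and $\|f_V-f_{\hat V}\|_{L^2(\mathbb B)}\le C\gamma\sqrt\Gamma$.*

*Proof.* Each $A\in\mathcal G$ meets at most $C$ others, so $\mathbb E_\nu|V-\mathbb E_\nu V|^2\le C\Gamma$.

The operators $\mathcal T_sa=\langle a,\Phi_s\rangle$ from $L^2(\mathbb B)$ to $L^2(\mathbb P_\nu)$ are Hilbert–Schmidt. Their ranges are orthogonal to each other and to the constants. Let $\Pi_s$ project onto the left singular vectors of $\mathcal T_s$ with singular values above $\gamma$. Set $\Pi=\sum_s\Pi_s$ and $\hat V=\Pi V$, coordinate by coordinate. This gives (7) and $\mathbb E_\nu|\hat V|^2\le C\Gamma$.

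Let $v$ be a coordinate of $V-\mathbb E_\nu V$. Then $\Pi_sv=\mathcal T_sa$ for some $a$ with $\|a\|_2\le\|v\|_2/\gamma$, and these functions $a$ form $K$. If $v$ belongs to block $t$ and $s>t$, no term of $v$ involves all the samples of a set $A$ with $t(A)=s$. Hence $\Pi_sv=0$, and we may take $K_{ts}=0$.

Finally, (2) gives $f_{v-\Pi v}=\sum_s\mathcal T_s^*(v-\Pi_sv)$ on $\mathbb B$. Its norm is at most $T\gamma\|v\|_2$. ∎

The central step turns the orthogonality (7) into approximate independence.

**Lemma 4.** *Let $W$ be $\Gamma$-regular with regular part $V$. Let $K$ be $(R,M)$-bounded, suppose that $\hat V=K\Phi$ satisfies (7), and set $\Sigma=\operatorname{Cov}_\nu(\hat V)$. For all $x\in\mathbb B$ and $\theta\in\mathbb R^{Tm}$,*
$$\Big|\mathbb E_xe^{\mathbf i\theta^\top W}-e^{\mathbf i\theta^\top f_V(x)-\frac12\theta^\top\Sigma\theta}\ \mathbb E_\nu e^{\mathbf i\theta^\top(W-\hat V)}\Big|\le C'(1+|\theta|)^3\tau.$$

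*Proof.* See Appendix B. ∎

Since $F$ is smooth and compactly supported, its Fourier transform in $u$ is integrable against $(1+|\theta|)^3\,d\theta\,dx$. Fourier inversion and Lemma 4 give, for every constant $u^0$,
$$\Big|\int\mathbb E_xF(x,u^0+W)\,dx-\int\mathbb EF\big(x,u^0+\zeta+f_V(x)+G\big)\,dx\Big|\le C'\tau.\tag{8}$$
Here $G\sim\mathcal N(0,\Sigma)$, and $\zeta$ is independent of $G$ with the $\mathbb P_\nu$-law of $W-\hat V$. This law does not depend on $x$.

Let $\mathcal V_M\ge0$ be the supremum of the open-loop values of $(R,M)$-bounded designs in Problem 2, where $M=C\Gamma/\gamma^2$. We make three comparisons.

*Bounded designs.* Apply (8) with $W=V=\hat V=K\Phi$, so that $\zeta=0$. The open-loop values of (4) and (6) differ by at most $C'\tau$.

*Arbitrary strategies in Problem 1.* If $\mathcal V>\delta$, apply Lemmas 2 and 3 and then (8). Because $F$ is Lipschitz, replacing $f_V$ by $f_{\hat V}$ changes the second integral by at most $C\gamma\sqrt\Gamma$. Conditionally on $\zeta$, the resulting integral is the open-loop value of the design $(u^0+\zeta,K)$. Hence
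$$\mathcal V\le\mathcal V_M+C\gamma\sqrt\Gamma+C'\tau.\tag{9}$$

*Arbitrary designs in Problem 2.* Suppose that $(\bar u,K')$ has $\mathcal V>\delta$. A Gaussian variable of variance $\sigma^2$ lies in $[-R,R]$ with probability at most $R/\sigma$. Hence $V=K'\Phi$ satisfies $\mathbb E_\nu|V|^2\le C/\delta^2$, and we enlarge $\Gamma$ to exceed this bound. Apply Lemma 3. By (7), the noise in (5) has the law of $G+\zeta$, where $G$ and $\zeta$ are independent Gaussians with covariances $\operatorname{Cov}_\nu(\hat V)$ and $\operatorname{Cov}_\nu(V-\hat V)$. Replacing $f_V$ by $f_{\hat V}$ and conditioning on $\zeta$ again gives (9).

With $\Gamma$ fixed, choose $\gamma$, which determines $M$, and then $\tau=\tau_0$, so that $C\gamma\sqrt\Gamma+C'\tau_0\le\delta$. The supremum of the open-loop values in each problem is then within $\delta$ of $\mathcal V_M$. Lemma 1 gives all three assertions with $4\delta$ in place of $\delta$. Rescaling $\delta$ proves the theorem. ∎

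*Proof of Corollary 1.* The maximum of $n$ independent copies of a nonnegative integrable variable has mean $o(n)$. Therefore
$$\tau_R^2\le\frac{2R^2}{n}\,\mathbb E_\nu\max_j|\psi(Y^j_1)|^2+2n\cdot o(1/n)\to0 .$$
There are $O(n)$ sets $A\in\mathcal G$ with at least two elements, and each contributes $O(n^{-2})$ to (3). The singletons give $\kappa_t(x,x')\to x_t^\top\mathcal Fx'_t$, uniformly on compact sets. For this limiting kernel, $Z_t(x)=x_t^\top\mathcal F(X_t+\omega_t)$. The laws (4) are then exactly the linear laws in the statement.

The mean and covariance in (5), and hence the open-loop value, converge uniformly over gains with a common bound on their support and $L^2$ norm. Lemma 1 applied to each fixed design gives $\limsup J^G_n\le J^{\rm lin}$. Lemma 1 and part 2 of Theorem 1 give $\liminf J^G_n\ge J^{\rm lin}$. Part 1 completes the proof. ∎

### F. Discussion

1) The strategy (6) has the same form as that of [1, Theorem 2]. All controllers apply a common gain to local statistics and then apply their own substitution matrices. In [1] the statistics add up to the Kalman estimate, and optimality is exact for every $n$. Theorem 1 is approximate, but it applies when the centralized optimum is out of reach and gives no useful lower bound.

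2) Gaussian approximation of weak observations is the subject of Le Cam's theory [11]. There, a decision maker may apply any function to the limiting observation. Here the restriction to linear laws is part of the conclusion, and it can have a positive cost, as Example 1 shows. Theorem 1 also allows unbounded total information, so $\mathbb P_x$ and $\mathbb P_\nu$ need not be contiguous.

3) The variables $S_A$ are the Hoeffding components of a likelihood ratio. Kunisky [10] uses them, together with the covariances in (3), to analyze tests of low coordinate degree and to prove universality in terms of Fisher information. That analysis concerns the first two moments of a statistic. A general control problem requires the full law of a causal vector that may have no moments.

4) The use of a reference law for the observations follows Witsenhausen's static reduction [13]. Lemma 4 combines Lindeberg's replacement argument with the characteristic-function form of Stein's method [14]. The intuition that noise linearizes a nonlinear element is familiar from the study of dither [12].

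## III. Substitutability with Linear Gaussian Sensors

### A. System Model and Information Structure

Consider a sequence of teams of size $n\to\infty$, with $T$, $d_x$, $m$ and the overlap $D$ fixed. The sensors are
$$Y^j_t=H^jX_t+\omega^j_t,\tag{10}$$
where the $\omega^j_t$ are independent standard Gaussian vectors. The matrices $H^j$ may depend on $n$. The plant remains nonlinear, and the cost may now be unbounded.

Let $J^{(d)}_n$ be the optimal cost over strategies in which every action is a polynomial of degree $d$ in the controller's information.

### B. Main Results

**Theorem 2.** *For each $d\ge1$, the following are equivalent.*

1. *$\sigma_n:=\sum_{j=1}^n\|H^j\|^{2d+2}\to0$.*
2. *$J^{(d)}_n-J^*_n\to0$ for every plant and cost satisfying Assumption 2.*

**Remark 1.** As in [1], every centralized linear law splits into terms that the controllers can implement without sharing. Thus $J^{(1)}_n$ is the best centralized linear cost. When $\sum_j\|H^j\|^4\to0$, Theorem 2 has two consequences. Bounded sharing has no asymptotic value. Moreover, the team approaches the centralized optimum *if and only if* centralized linear laws do. In this regime, the mechanism found in [1] is the only way to match centralized performance.

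Now let the sensors be identical, with $H^j=\epsilon_nH$ and $0<\epsilon_n\le1$. Consider noiseless feedback laws
$$U_t=q_t(HX_1,\dots,HX_t).\tag{11}$$
Let $J_d$ be the optimal cost over polynomials $q_t$ of degree $d$, and let $J_\infty$ be the optimal cost over measurable $q_t$.

**Theorem 3.** *Let Assumption 2 hold.*

1. *If $n\epsilon_n^{2d}\to\infty$ and $n\epsilon_n^{2d+2}\to0$ for some $d\ge1$, then $J^*_n\to J_d$.*
2. *If $c$ is bounded and $n\epsilon_n^{2d}\to\infty$ for every $d$, then $J^*_n\to J_\infty$.*
3. *If $c$ is bounded and $n\epsilon_n^2\to\infty$, the optimal cost of a centralized controller with access to all sensors converges to $J_\infty$.*

*The limits in parts 1 and 2 can be attained without sharing.*

**Example 1.** Let $T=H=1$, $X_1\sim\mathcal N(0,1)$ and $c=(u-\cos x-\sin x)^2$. The squared Hermite coefficients of $\cos x+\sin x$ are $e^{-1}/k!$. If $\epsilon_n^2=n^{-a}$ with $1/(d+1)<a<1/d$, then
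$$J^*_n\to e^{-1}\sum_{k>d}\frac1{k!}.$$
Every step of the staircase is therefore strict. In all these cases the pooled observations determine $X_1$ asymptotically, and the centralized cost tends to zero.

### C. Proof of Theorem 2

Constants may now depend on $d$. We use the standard properties of Hermite expansions from [16].

*Sufficiency for bounded costs.* Take $\nu^j$ to be standard Gaussian. Fix $\delta$, and take $R,M,F$ from Theorem 1 and its proof. For large $n$, every $\|H^j\|$ is at most 1. Then $\|\ell^j(\cdot\mid\xi)-1\|_{2d+2}\le C\|H^j\|$ for $|\xi|\le R$. Hence $\tau_R\le C\sigma_n^{1/(2d+2)}\to0$, and Theorem 1 applies.

Let $\mathcal P$ be the orthogonal projection in $L^2(\mathbb P_\nu)$ onto polynomials of degree $d$. It commutes with the projection $E_\alpha$ that integrates out sample $\alpha$. With $a=(H^jx_s)_{(j,s)\in A}$, we have
$$S_A(x)=\prod_{\alpha\in A}(I-E_\alpha)\ e^{a^\top Y_A-|a|^2/2}.$$
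The Hermite component of order $k$ of this exponential has squared norm $|a|^{2k}/k!$. The variables $(I-\mathcal P)S_A$ remain mutually orthogonal. Thus, for $x\in\mathbb B$,
$$\|(I-\mathcal P)\Phi_t(x)\|_2^2\le\sum_{A\in\mathcal G}\sum_{k>d}\frac{|a|^{2k}}{k!}\le C\sigma_n.\tag{12}$$

Take the near-optimal strategy (6) and replace each $S^i_s$ by $\mathcal PS^i_s$. The new strategy has degree $d$ and uses the same information. It changes the total input by $-W$, where $W=(I-\mathcal P)K\Phi$ is $M$-regular and equal to its regular part. By (2) and (12),
$$\mathbb E_\nu|W|^2\le C'\sigma_n,\qquad|f_W(x)|=\big|\mathbb E_\nu[K\Phi\,(I-\mathcal P)\Phi(x)]\big|\le C'\sqrt{\sigma_n}.$$
Lemma 4 with zero gain gives $\mathbb E_xe^{\mathbf i\theta^\top W}\to1$. Hence $W\to0$ in $\mathbb P_x$-probability for every $x\in\mathbb B$. Since $F$ is bounded and Lipschitz, the open-loop value changes by $o(1)$. Lemma 1 gives $\limsup(J^{(d)}_n-J^*_n)\le5\delta$, and $\delta$ is arbitrary.

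*Sufficiency for unbounded costs.* We need a moment bound that is uniform over teams.

**Lemma 5.** *Let Assumption 2 hold with $\bar c=\infty$, and fix $d$ and $b\ge0$. There is a constant $C_b$ such that, for every team with sensors (10), every strategy of degree $d$ with $\mathbb E[c\wedge(b+2)]\le b$ satisfies $\mathbb E[c^2]\le C_b$.*

*Proof.* See Appendix C. ∎

Let $b$ be one plus the cost of the zero input, which is finite by Assumption 2(c). Fix $a\ge b+2$. Choose a strategy of degree $d$ that is within $1/n$ of the best such strategy for the cost $c\wedge a$. Lemma 5 applies to it. Since $c\le c\wedge a+c^2/a$, the bounded case gives
$$J^{(d)}_n\le J^*_n+o(1)+C_b/a .$$
Let $n\to\infty$ and then $a\to\infty$.

*Necessity.* Suppose that $\sigma_n$ is bounded away from zero along a subsequence, and put $k=d+1$. Let the states be independent $\mathcal N(0,I)$ vectors, unaffected by the inputs. Projecting $Y^j_1$ onto a leading left singular vector of $H^j$ and normalizing gives a standard Gaussian variable
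$$\eta_j=\rho_je_j^\top X_1+\sqrt{1-\rho_j^2}\,\omega_j,\qquad\rho_j^2=\frac{\|H^j\|^2}{1+\|H^j\|^2},\qquad|e_j|=1,$$
where the $\omega_j$ are independent standard Gaussians. Note that $\sum_j\rho_j^{2k}\ge2^{-k}(\sigma_n\wedge1)$.

Every $e_j$ has a coordinate of magnitude at least $d_x^{-1/2}$. After changing signs and passing to a further subsequence, we obtain a fixed coordinate vector $e$ and sets $\mathcal J_n$ with two properties. First, $e^\top e_j\ge d_x^{-1/2}$ on $\mathcal J_n$. Second, $s_n=\sum_{j\in\mathcal J_n}\rho_j^{2k}$ is bounded away from zero.

Let $\mathrm{He}_k$ be the $k$th Hermite polynomial, normalized to unit variance. For a unit vector $w\in\mathbb R^m$, take
$$c=|u_1-\mathrm{He}_k(e^\top x_1)w|^2+\sum_{t\ge2}|u_t|^2 .$$
Assumption 2 holds. The target is orthogonal to all polynomials of degree $d$ in the state and noises, so $J^{(d)}_n=1$.

The team can implement any multiple of $Qw$, where $Q=\sum_{j\in\mathcal J_n}\rho_j^k\mathrm{He}_k(\eta_j)$. Jointly Gaussian standard variables $\eta,\eta'$ with correlation $\rho$ satisfy $\mathbb E[\mathrm{He}_k(\eta)\mathrm{He}_k(\eta')]=\rho^k$. Therefore
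$$\mathbb EQ^2\le s_n+s_n^2,\qquad\mathbb E[Q\,\mathrm{He}_k(e^\top X_1)]\ge d_x^{-k/2}s_n .$$
The best multiple gives $J^*_n\le1-d_x^{-k}s_n/(1+s_n)$, so statement 2 fails. ∎

### D. Proof of Theorem 3

Conditionally on all sensor noises, any strategy, even a centralized one, is a law of the form (11). Its cost is therefore at least $J_\infty$. A strategy of degree $d$ becomes a law of degree $d$, so $J^{(d)}_n\ge J_d$. Under the hypotheses of part 1, Theorem 2 gives $\liminf J^*_n\ge J_d$.

For the upper bound we use the classical unbiased Hermite estimator of a polynomial (see, for example, [18]). Fix a law $q$ of degree $d$. Define the real polynomials
$$\tilde q_t(z)=\mathbb E\,q_t(z+\mathbf i\omega'/\epsilon_n),$$
where $\omega'$ is standard Gaussian, and let
$$U^i_t=\tfrac1n\Lambda^i\tilde q_t(Y^i_{1:t}/\epsilon_n).$$
Independent scalar standard Gaussians satisfy $\mathbb E(\omega+\mathbf i\omega')^k=0$ for $k\ge1$. Hence $U^x_t$ has mean $q_t(Hx_1,\dots,Hx_t)$. Its variance is $O(1/(n\epsilon_n^{2d}))$ for each $x$.

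If $n\epsilon_n^{2d}\to\infty$ and $c$ is bounded, Lemma 1 shows that the cost converges to that of $q$. If $c$ is unbounded, the same holds for every truncation $c\wedge a$. Lemma 5, with $b$ equal to one plus the cost of $q$, bounds the truncation error by $C_b/a$ for large $n$. In both cases $\limsup J^*_n\le J_d$. This proves part 1.

On any ball of trajectories, each measurable $q_t$ in (11) is a limit in measure of polynomials in the same arguments. For bounded costs, Lemma 1 therefore gives $\inf_dJ_d=J_\infty$. Part 2 follows from the upper bound just proved.

For part 3, the centralized controller applies a polynomial law to the averages $(n\epsilon_n)^{-1}\sum_jY^j_t$. Under $\mathbb P_x$, these converge in probability to $Hx_t$, and Lemma 1 applies again. ∎

## IV. Concluding Remarks

Substitutability simplifies decentralized control well beyond the LQG model. Under the assumptions above, a team with dispersed information reduces to one linear controller with a Gaussian observation. For linear Gaussian sensors, the sums $\sum_j\|H^j\|^{2d+2}$ determine exactly when polynomial strategies of degree $d$ suffice asymptotically for all plants and costs.

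The constants in Theorem 1 depend on the horizon and the overlap, and we have not optimized them. Infinite horizons, and overlap that grows as a power of $n$, remain open.

## Appendix A: Proof of Lemma 2

We begin with a consequence of (1). Fix $x\in\mathbb B$ and set $e_\alpha=|S_\alpha(x)|\mathbf 1\{|S_\alpha(x)|>2\tau\}$. At any one time $s$, Markov's inequality shows that all $e_{(j,s)}$ vanish with $\mathbb P_\nu$-probability at least $3/4$. By independence,
$$\tau^2\ge\sum_j\mathbb E_\nu\big[e_{(j,s)}^2\mathbf 1\{e_{(l,s)}=0\text{ for all }l\ne j\}\big]\ge\tfrac34\sum_j\mathbb E_\nu e_{(j,s)}^2 .$$
Consequently,
$$\sum_\alpha\mathbb E_\nu e_\alpha^2\le2T\tau^2,\qquad\sum_\alpha\mathbb P_\nu(e_\alpha\ne0)\le T.\tag{13}$$

We also use Esseen's inequality [15]. For independent real variables $\zeta_l$ with independent copies $\zeta'_l$, and an absolute constant $C_0$,
$$\sup_z\mathbb P\Big(z\le\sum_l\zeta_l\le z+1\Big)\le C_0\Big(\sum_l\mathbb E[(\zeta_l-\zeta_l')^2\wedge1]\Big)^{-1/2}.\tag{14}$$

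*Step 1: The total influence of the samples is bounded.* Let $Y'$ be an independent copy of $Y$. Let $\Delta_\alpha$ be the change in $U$ when $Y_\alpha$ is replaced by $Y'_\alpha$. It depends only on $Y'_\alpha$ and $Y_{N(\alpha)}$, where $N(\alpha)$ is the union of the sets $\mathcal I^i_T$ containing $\alpha$. This union has at most $D^2$ elements. Put
$$\mu_\nu=\sum_\alpha\mathbb E_\nu[|\Delta_\alpha|^2\wedge1],\qquad\mu_x=\sum_\alpha\mathbb E_x[|\Delta_\alpha|^2\wedge1].$$
The likelihood ratio of $(Y'_\alpha,Y_{N(\alpha)})$ is at least $2^{-D^2-1}$ unless one of the corresponding variables $e_\beta$ is nonzero. By (13), $\mu_x\ge\mu_\nu/C-C$.

A greedy coloring partitions the samples into at most $C$ classes, within each of which the sets $N(\alpha)$ are disjoint. Choose a class $\mathcal C$ and a scalar coordinate $a$ such that
$$\mu:=\sum_{\alpha\in\mathcal C}\mathbb E_x[\Delta_{\alpha,a}^2\wedge1]\ge\mu_x/C .$$
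No controller knows two samples in $\mathcal C$. Given the samples outside $\mathcal C$, coordinate $a$ of $U$ is therefore a sum of independent variables, whose symmetrizations are the $\Delta_{\alpha,a}$. By (14), the conditional probability of $|U|\le R$ is at most $CQ^{-1/2}$, where
$$Q=\sum_{\alpha\in\mathcal C}\mathbb E_x[\Delta_{\alpha,a}^2\wedge1\mid Y_{\mathcal C^c}].$$
The terms of $Q$ are independent and lie in $[0,1]$, and $\mathbb E_xQ=\mu$. Chebyshev's inequality gives $\mathbb P_x(Q<\mu/2)\le4/\mu$. Thus $\mathbb P_x(|U|\le R)\le C\mu_x^{-1/2}$.

If $\mathcal V>\delta$, this probability exceeds $\delta/C$ for some $x\in\mathbb B$. It follows that $\mu_\nu\le C(1+\delta^{-2})$.

*Step 2: Decomposition.* For a nonempty set $A$ of samples, define
$$w_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,U(Y_{A'},Y'_{(A')^c}).$$
Inclusion–exclusion gives $U(Y)=U(Y')+\sum_Aw_A$. A function that omits a sample of $A$ contributes zero to the alternating sum. Hence block $t$ of $w_A$ vanishes unless $A\in\mathcal G$ and $t(A)\le t$.

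Fix $\alpha\in A$ and pair the subsets $A'$ that differ only in $\alpha$. This writes $w_A$ as a signed sum of at most $2^{D-1}$ variables, each with the law of $\Delta_\alpha$. Therefore
$$\sum_A\mathbb E_\nu[|w_A|^2\wedge1]\le C\mu_\nu .$$
Fix a value $y'$ of $Y'$ for which the same bound holds conditionally. The choices $u^0=U(y')$, $v_A=w_A\mathbf 1\{|w_A|\le1\}$ and $r_A=w_A-v_A$ prove the lemma. ∎

## Appendix B: Proof of Lemma 4

*Step 1: Local error terms.* Fix $x\in\mathbb B$ and set
$$h_A=(|v_A|\wedge|v_A|^2)+\mathbf 1\{r_A\ne0\}.$$
For $A\in\mathcal G$, let $\mathcal N_1$ consist of the members of $\mathcal G$ that meet $A$. Let $\mathcal N_2$ consist of those that meet a member of $\mathcal N_1$, and let $N_A$ be the union of the members of $\mathcal N_2$. Put
$$\bar h_A=\sum_{A'\in\mathcal N_2}h_{A'},\qquad b_A=\prod_{\alpha\in N_A}(1+|S_\alpha(x)|)-1,\qquad\eta_A=\mathbb E_\nu[(b_A+\tau)\bar h_A].$$
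These neighborhoods have size at most $C$, and each sample or member of $\mathcal G$ occurs in at most $C$ of them. Hence $\sum_A\mathbb E_\nu[\bar h_A+\bar h_A^2]\le C\Gamma$.

Since $1+|S_\alpha|\le(1+2\tau)(1+e_\alpha)$, we have
$$b_A\le C\tau+C\tilde e_A,\qquad\text{where }\ \tilde e_A=\prod_{\alpha\in N_A}(1+e_\alpha)-1.$$
Expanding the product and using independence gives $\mathbb E_\nu\tilde e_A^2\le C\sum_{\alpha\in N_A}\mathbb E_\nu e_\alpha^2$. By (13) and Cauchy–Schwarz,
$$\|b_A\|_2\le C\tau,\qquad\sum_A\eta_A\le C'\tau.\tag{15}$$

*Step 2: Approximate integration by parts.* Let $\mathbb Q$ be a product law in which each sample has either its $\mathbb P_\nu$-law or its $\mathbb P_x$-law, and the samples in $A$ have their $\mathbb P_\nu$-laws. Write $S=S_A(x)$. We claim that
$$\Big|\mathbb E_{\mathbb Q}[Se^{\mathbf i\theta^\top W}]-\mathbf i\theta^\top\mathbb E_{\mathbb Q}[SV]\ \mathbb E_{\mathbb Q}e^{\mathbf i\theta^\top W}\Big|\le C(1+|\theta|)^2\eta_A.\tag{16}$$
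In the rest of this step, unmarked expectations are under $\mathbb Q$.

Factor $e^{\mathbf i\theta^\top W}=E_1E_2E_3$ according to the terms of $W$ in $\mathcal N_1$, in $\mathcal N_2\setminus\mathcal N_1$, and outside $\mathcal N_2$. Let $V^{\rm loc}=\sum_{A'\in\mathcal N_1}v_{A'}$. The bounds $|e^{\mathbf iy}-1|\le2\wedge|y|$ and $|e^{\mathbf iy}-1-\mathbf iy|\le2(|y|\wedge y^2)$ give
$$|E_1-1|+|E_2-1|\le C(1+|\theta|)\bar h_A^{1/2},$$
$$|E_1-1-\mathbf i\theta^\top V^{\rm loc}|\le C(1+|\theta|)^2\bar h_A .$$
The variable $S$ is centered and independent of $E_2E_3$, and $(S,E_1)$ is independent of $E_3$. Thus
$$\mathbb E[SE_1E_2E_3]=\mathbb E[S(E_1-1)(E_2-1)E_3]+\mathbb E[S(E_1-1)]\,\mathbb EE_3 .$$
Drop the first term on the right. In the second, replace $\mathbb EE_3$ by $\mathbb E[E_1E_2E_3]$, and then replace $E_1-1$ by $\mathbf i\theta^\top V^{\rm loc}$. The total error is at most $C(1+|\theta|)^2$ times
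$$\mathbb E[|S|\bar h_A]+\mathbb E[|S|\bar h_A^{1/2}]\,\mathbb E\bar h_A^{1/2}\ \le\ 2\,\mathbb E[|S|\bar h_A]+\mathbb E|S|\,\mathbb E\bar h_A .$$
The inequality follows from $\sqrt{hh'}\le(h+h')/2$, applied to $\bar h_A$ and an independent copy. Changing measure gives
$$\mathbb E[|S|\bar h_A]\le\mathbb E_\nu[b_A\bar h_A],\qquad\mathbb E\bar h_A\le\mathbb E_\nu[(1+b_A)\bar h_A].$$
Also $\mathbb E|S|\le\tau$ and $\mathbb E[SV^{\rm loc}]=\mathbb E[SV]$. This proves (16).

*Step 3: The state only translates the law of $W$.* Enumerate the samples as $\alpha_1,\alpha_2,\dots$. Let $\mathbb Q_l$ give the first $l$ samples their $\mathbb P_x$-laws and the rest their $\mathbb P_\nu$-laws. Set
$$\phi_l=\mathbb E_{\mathbb Q_l}e^{\mathbf i\theta^\top W},\qquad m_l=\mathbb E_{\mathbb Q_l}V-\mathbb E_{\mathbb Q_{l-1}}V=\mathbb E_{\mathbb Q_{l-1}}[S_{\alpha_l}V].$$
Take $A=\{\alpha_l\}$. Then $|m_l|\le\|b_A\|_2\|V^{\rm loc}\|_2$, with norms under $\mathbb P_\nu$, so $\sum_l|m_l|^2\le C\tau^2\Gamma$. Since $\phi_l-\phi_{l-1}=\mathbb E_{\mathbb Q_{l-1}}[S_{\alpha_l}e^{\mathbf i\theta^\top W}]$, (16) gives
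$$|\phi_l-e^{\mathbf i\theta^\top m_l}\phi_{l-1}|\le C(1+|\theta|)^2(\eta_{\{\alpha_l\}}+|m_l|^2).$$
The multipliers have modulus one, and $\sum_lm_l=f_V(x)$. Summing the errors with (15) yields
$$\big|\mathbb E_xe^{\mathbf i\theta^\top W}-e^{\mathbf i\theta^\top f_V(x)}\mathbb E_\nu e^{\mathbf i\theta^\top W}\big|\le C'(1+|\theta|)^2\tau.\tag{17}$$

*Step 4: Separating the Gaussian part.* For $0\le\lambda\le1$, the vector $W_\lambda=W-(1-\lambda)\hat V$ is $2(\Gamma+M)$-regular. Its regular part $V_\lambda=V-(1-\lambda)\hat V$ satisfies $\mathbb E_\nu[\hat VV_\lambda^\top]=\lambda\Sigma$ by (7). Let $g(\lambda)=\mathbb E_\nu e^{\mathbf i\theta^\top W_\lambda}$. Then
$$g'(\lambda)=\mathbf i\int_{\mathbb B}\sum_A\theta^\top K_{\cdot\,t(A)}(x')\ \mathbb E_\nu\big[S_A(x')e^{\mathbf i\theta^\top W_\lambda}\big]\,dx'.$$
Apply (16) to $W_\lambda$ with $\mathbb Q=\mathbb P_\nu$ at each $x'$. Using (15) and $\|K_{ts}\|_1\le C\sqrt M$, we obtain
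$$|g'(\lambda)+\lambda\,\theta^\top\Sigma\theta\,g(\lambda)|\le C'(1+|\theta|)^3\tau .$$
Since $\theta^\top\Sigma\theta\ge0$, integration gives
$$|g(1)-e^{-\frac12\theta^\top\Sigma\theta}g(0)|\le C'(1+|\theta|)^3\tau.$$
Together with (17), this proves the lemma. ∎

## Appendix C: Proof of Lemma 5

Constants in this appendix depend only on the plant, the cost, $d$ and $b$. We use two facts about a nonzero real polynomial $q$ of degree $d$ in any number of independent standard Gaussians:
$$\mathbb P(|q|\le\varepsilon\|q\|_2)\le C_0d\,\varepsilon^{1/d},\qquad\|q\|_p\le(p-1)^{d/2}\|q\|_2\quad(p\ge2).$$
The first is the Carbery–Wright inequality [17], with $C_0$ absolute. The second is Gaussian hypercontractivity [16].

Under a strategy of degree $d$, $U^x=\mathcal U(x,\omega)$ is a polynomial of degree $d$ in the trajectory and the sensor noises. Apply Lemma 1 to $c\wedge(b+2)$ with $\delta=1$. The hypothesis gives $\mathcal V\ge1$, so
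$$\int_{\mathbb B}\mathbb P(|\mathcal U(x,\omega)|\le R)\,dx\ge1/C .$$
If $\xi$ is an independent standard Gaussian trajectory, it follows that $\mathbb P(|\mathcal U(\xi,\omega)|\le R)\ge1/C$. The Carbery–Wright inequality then bounds the $L^2$ norm of every coordinate of $\mathcal U(\xi,\omega)$ by $C$.

Expand $\mathcal U_t$ in Hermite polynomials of $x_{1:t}$. There are at most $C$ coefficients, each a polynomial of degree $d$ in $\omega$ with $L^2$ norm at most $C$. Hence, in closed loop,
$$|U_t|\le\Xi(\omega)(1+|X_{1:t}|)^d ,$$
where hypercontractivity bounds every moment of $\Xi$ independently of the team and the strategy.

By Cauchy–Schwarz, uniform bounds on all moments of $X_{1:t}$ give such bounds for $U_t$. Assumption 2(c) then gives them for $X_{t+1}$. Induction on $t$ and the polynomial growth of $c$ yield $\mathbb E[c^2]\le C_b$. ∎
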